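# Who Pays for Many Sources in Tiered Bandits and RL?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Tiered Reinforcement Learning, a target task is learned alongside $W$ source tasks. Huang and He showed that one unidentified source resembling the target keeps the target's regret bounded in time, with a $\log W$ term in the guarantees of both tiers. We ask which tier has to pay this term, and answer exactly for Bernoulli bandits. Write $c$ for a task's Lai–Robbins constant. If every source accepts regret $(1+\kappa)c\log K$ over $K$ rounds, then the optimal lifetime regret of the target is
$$\big(1-\kappa+\kappa e^{-1/\kappa}+o(1)\big)\,c\log W .$$
The cost $c\log W$ can be moved between the target and the helpful source, but their total cannot be reduced. If the sources bear it, the target's optimal lifetime regret falls to $(1+o(1))\,c\log\log W$. Our algorithm keeps the Lai–Robbins rate, uniformly in $W$, when no source helps. We extend the trade-off, up to constants, to tabular MDPs in which different sources help at different states.

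## 1 Introduction

Tiered RL [1, 2] models related tasks that must be served at the same time, one of which is especially costly to explore. The low-tier (source) tasks should keep near-optimal regret, while the high-tier (target) task uses their experience to explore less. Huang and He [1] made this transfer robust to unknown task similarity, assuming that the optimal values of the sources approximately dominate those of the target. They also allowed $W$ sources, only one of which needs to resemble the target. The target's regret is then bounded in time by a quantity of order $\log W$. Their sources use confidence levels that depend on $W$, so the source guarantees contain $\log W$ too.

This term has a concrete cause. A source with optimal regret can overlook its best arm until round $k$ with probability about $1/k$. Hence about $W/k$ sources may still be stuck at that round, and a stuck source can look exactly like the helpful one. Either the target keeps exploring until the stuck sources recover, or the sources explore more than they need for themselves. This raises a question: **how much must the sources sacrifice to relieve the target of the $\log W$ cost?**

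**Our first contribution** is a set of lower bounds that allow arbitrary coordination between the tasks (Sec. 3). The target and the helpful source together must pay $c\log W$ on top of that source's own learning cost. We also bound the target's share under each budget for the sources.

**Our second contribution** is a bandit algorithm that attains these bounds, including their constants (Sec. 4.1). Up to factors $1+o(1)$, the answer is as follows.

| Regret allowed to each source | Optimal lifetime regret of the target |
|---|---|
| $c\log K$ | $c\log W$ |
| $(1+\kappa)\,c\log K$ | $(1-\kappa+\kappa e^{-1/\kappa})\,c\log W$ |
| $c\log(KW)$, or unlimited | $c\log\log W$ |

For example, doubling the regret of the sources divides the regret of the target by $e$. This needs a randomized schedule: sources that stay within budget with high probability can only halve it. The last row improves the dependence on $W$ in [1] exponentially, with the same order of regret for the sources.

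**Our third contribution** carries the trade-off to tabular RL (Sec. 4.2). The target's dependence on $W$ becomes $\kappa^{-1}\log W+\log\log W$. Its regret remains bounded in time on all the state-action pairs covered by the multi-source result of [1].

### 1.1 Closely Related Work

The closest results are Theorems 5.1 and 5.2 of [1]. We know of no later improvement of their dependence on $W$, and of no lower bound in $W$ for this model. Bounded regret from observations of an identical task appears in [2, 3, 4]. There, the useful observations do not have to be picked out from those of many other tasks.

Prevost et al. [5] study transfer from adaptively collected data, including several sources, with known arm-wise discrepancy bounds. They note that a change of measure in expectation can be loose when source sample sizes are random. This matters here, and our lower bound is proved along sample paths. The division of regret among a fixed number of agents is studied in [6, 7], and the cost of adapting to unknown source quality in estimation is studied in [8].

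We borrow several tools. The lower bound combines the argument of Lai and Robbins [9] with the averaged likelihood ratio familiar from detection problems [10]. Our index modifies KL-UCB [11]. A known optimal mean can give bounded regret [12], and adjusting the confidence level until some arm reaches that mean is the idea of the GCL\* policy [13]. Our random schedule is in the spirit of randomized ski rental [14]. The RL analysis uses clipping [15] and the state-wise comparison of value bounds from [1].

## 2 Preliminary and Problem Formulation

**Tiered MAB.** An instance consists of a target $M_{\rm Hi}$ and sources $M_1,\dots,M_W$, with $W\ge3$. We write $L=\log W$. Each task is a Bernoulli bandit with $A\ge2$ arms and means in $(0,1)$. In each round, the algorithm pulls one arm in every task. It may use $W$, all past observations and shared randomness.

For a task $M$ with means $\mu_i$, put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Let $N_i(K)$ count the pulls of arm $i$ in $K$ rounds, and let $\mathrm{kl}$ be the Bernoulli divergence. Define
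$$\mathrm{Regret}_K(M)=\sum_i\Delta_i\,\mathbb E N_i(K),\qquad c(M)=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu^*)}.$$
The *lifetime regret* is $\mathrm{Regret}_\infty=\lim_K\mathrm{Regret}_K$. Subscripts ${\rm Hi}$ and $w$ identify tasks.

**Tiered tabular RL.** Each task is an episodic MDP with $S$ states per step, $A\ge2$ actions, horizon $H$, known rewards in $[0,1]$ and unknown transitions. A state $x$ includes its step index, and the initial state $x_1$ is fixed. We write $d^\pi$ for occupancies, $d^*=d^{\pi^*}$, and $\Delta(x,a)=V^*(x)-Q^*(x,a)$. Regret is $\mathbb E\sum_{k\le K}(V^*-V^{\pi_k})(x_1)$.

### 2.1 Assumptions and the Sacrifice of the Sources

Let $\Delta_{\min}$ be the smallest positive gap over all tasks. For bandits, read $V^*=\mu^*$.

**Assumption 1.** Every task has a unique optimal action at every state.

**Assumption 2 (Optimal Value Dominance).** $V_w^*(x)\ge V_{\rm Hi}^*(x)-\Delta_{\min}/2$ for all $w$ and $x$.

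**Assumption 3.** The learner is given a tolerance $\varepsilon\in[0,\Delta_{\min}/4]$.

These follow from the assumptions of [1], with dominance taken in its all-states form. A bandit source is *helpful* if $\mu_w^*\le\mu_{\rm Hi}^*+\varepsilon$. Every source that is close in the sense of [1] is helpful.

Our exact results concern learners with no knowledge of the gaps, so that $\varepsilon=0$. For a given algorithm, take the following suprema over bandit instances with $W$ sources that satisfy the assumptions:

- $R^{\rm Hi}_{W,K}(M)$ is the worst $K$-round regret of a target equal to $M$.
- $R^{\rm Lo}_{W,K}(M)$ is the worst $K$-round regret of a source equal to $M$.
- $\mathrm{Life}_W(M)$ is the worst lifetime regret of a target equal to $M$, given that some source is helpful.

**Definition 2.1.** An algorithm is *consistent* if, for all $M$ and $a>0$,
$$R^{\rm Hi}_{W,K}(M)+R^{\rm Lo}_{W,K}(M)=O_{M,a}\big((KW)^a\big).$$
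It has *sacrifice at most $\kappa\ge0$* at $M$ if
$$\limsup_{K\to\infty}\ \sup_W\ \frac{R^{\rm Lo}_{W,K}(M)}{\log K}\le(1+\kappa)\,c(M).$$

The algorithm of [1] is consistent. Sacrifice zero means that a source does asymptotically as well as an optimal learner working alone. Finally, set
$$\beta(\kappa)=1-\kappa+\kappa e^{-1/\kappa},\qquad\beta(0)=1.$$
This function is continuous, with $\beta(1)=1/e$ and $\beta(\kappa)\sim1/(2\kappa)$ as $\kappa\to\infty$.

## 3 Lower Bound Results: One of the Tiers Must Pay

**Theorem 3.1.** Fix a bandit $M$, write $c=c(M)$, and let $W\to\infty$.

**(a) Total cost.** Let the algorithm be consistent, fix $u>0$, and put $K=\lceil W^u\rceil$. There are instances in which the target and some source $w$ both equal $M$, and
$$\mathrm{Regret}_K(M_{\rm Hi})+\mathrm{Regret}_K(M_w)\ge(c-o(1))\big(\log K+\log\min\{K,W\}\big).$$

**(b) Trade-off.** If the algorithm is consistent and has sacrifice at most $\kappa$ at $M$, then
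$$\mathrm{Life}_W(M)\ge(\beta(\kappa)-o(1))\,c\log W.$$

**(c) Unlimited sacrifice.** Suppose only that $R^{\rm Hi}_{W,K}(M')=O_{M',a}((K\log W)^a)$ for all $M'$ and $a>0$. Then
$$\mathrm{Life}_W(M)\ge(c-o(1))\log\log W.$$

The proof is in Appx. A. In its hard instances, dominance holds without slack and the helpful source is an exact copy of the target.

**Where the formula comes from.** Measure exploration by the log-likelihood evidence that a task has no better arm. Each unit of evidence costs regret $c$. At round $k$, the helpful source needs evidence $s\ge\log k$ for its own sake. Because it is hidden among $W$ sources, its evidence is worth only $(s-L)_+$ to the target. The target's own evidence $t$ must therefore satisfy
$$t+(s-L)_+\ge\log k.$$
If the target stops exploring at $t=YL$, then from round $W^Y$ onward the source must hold $(1-Y)L$ extra units. A sacrifice of $\kappa$ thus requires
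$$\mathbb E\big[(1-Y)\mathbb I\{Y<u\}\big]\le\kappa u\qquad\text{for all }u\in(0,1).\tag{1}$$
The smallest value of $\mathbb EY$ under (1) is $\beta(\kappa)$.

**Remark 3.2 (Randomization matters).** Suppose the budget holds with high probability. That is, for each $\delta>0$, a source equal to $M$ has $\sum_i\Delta_iN_i(K)\le(1+\kappa+\delta)c\log K$ with probability tending to one as $K\to\infty$, uniformly over $W$ and instances. Then (b) holds with $1/(1+\kappa)$ in place of $\beta(\kappa)$.

## 4 Optimal Cost Sharing in Tiered MAB/RL

Both algorithms have a *hand-over time* $T$. Until then, the sources explore only for themselves. Afterwards they raise their confidence level, which lets the target stop raising its own.

### 4.1 Exact Trade-off in Tiered Multi-Armed Bandits

For an arm whose $n\ge1$ samples have mean $\hat\mu_n$, define its index at level $\ell\ge0$ by
$$I_n(\ell)=\max\{q\in[\hat\mu_n,1]:n\,\mathrm{kl}(\hat\mu_n,q)\le\ell\}+b_n,\qquad b_n=\sqrt{\log(2n)/n}.$$
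It is continuous and nondecreasing in $\ell$. For real $k\ge1$, let
$$f(k)=\log k+2\log\log(ek),\qquad g(k)=f(k)+\mathbb I\{k>T\}\log(W/T).$$

> **Algorithm 1: Hand-over for MAB.** Input: $T\in[L,W]$ and $\varepsilon$.
>
> Pull every arm once in every task. After $k\ge A$ rounds, choose the next arms as follows.
>
> 1. Each source pulls an arm of largest index at level $g(k)$.
> 2. With $\bar r_w(k)$ the average reward of source $w$ so far, set $\theta_k=\min_w\bar r_w(k)-\varepsilon-\sqrt{\log(k)/k}$.
> 3. Let $\ell'_k$ be the least level $\ell\ge\log(AT)$ at which some target arm has index at least $\theta_k$, or $\infty$ if there is none.
> 4. The target pulls an arm of largest index at level $\ell_k=\min\{f(k),\ell'_k\}$.

**Key insight: two independent failures are needed.** The target can be misled for long only if it underestimates its best arm and some source is stuck as well. The first event has probability at most $1/(AT)$. The second lasts for $O(T)$ rounds in expectation. The two depend on different tasks' rewards, so the expected damage is bounded independently of $T$ and $W$.

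**Theorem 4.1.** Under Assumptions 1–3, Algorithm 1 satisfies, for every $\gamma>0$ and all $K$,
$$\mathrm{Regret}_K(M_w)\le(1+\gamma)\,c(M_w)\big(\log K+\mathbb I\{K>T\}\log(W/T)\big)+C_\gamma(M_w),$$
$$\mathrm{Regret}_K(M_{\rm Hi})\le(1+\gamma)\,c(M_{\rm Hi})\log K'+C_\gamma(M_{\rm Hi}).$$
Here $K'=\min\{K,T\}$ if some source is helpful, and $K'=K$ otherwise. The constant $C_\gamma(M)$ depends only on $\gamma$ and $M$. Moreover, with an absolute implied constant,
$$\mathrm{Regret}_K(M_{\rm Hi})=O\Big(\sum_{i:\Delta_{{\rm Hi},i}>0}\frac1{\Delta_{{\rm Hi},i}}\log\frac{AK'}{\Delta_{{\rm Hi},i}}\Big).$$

The proof is in Appx. B.

**Corollary 4.2.** All three parts of Theorem 3.1 are tight. In particular, for each $\kappa\ge0$, one consistent algorithm has sacrifice at most $\kappa$ at every $M$ and satisfies
$$\mathrm{Life}_W(M)=(\beta(\kappa)+o(1))\,c(M)\log W\qquad\text{for every }M.$$

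*Proof.* Take $T=W$ for (a) and for $\kappa=0$, and take $T=L$ for (c).

For $\kappa>0$, draw $\omega$ uniformly from $[0,1]$ before the first round. Set
$$Y=1-e^{-\omega/\kappa},\qquad T=\max\{L,W^Y\}.$$
Then $Y$ has density $\kappa/(1-y)$ on $[0,1-e^{-1/\kappa}]$. It has mean $\beta(\kappa)$ and satisfies the inequality in (1) for every $u\ge0$. Hence
$$\mathbb E\big[\mathbb I\{K>T\}\log(W/T)\big]\le\kappa\log K,\qquad\mathbb E\log T\le\beta(\kappa)L+\log L.$$
Average Theorem 4.1 over $T$ and let $\gamma\downarrow0$. ∎

**Comparison with [1].** The target bounds of [1] contain $\log(AW/\Delta_{\min})$ with a close source and $\log(WK)$ without one. For $T=L$, Theorem 4.1 replaces $W$ by $\log W$ in the first bound and has no $W$ in the second. The target also needs only one number per round from the sources, namely their lowest average reward.

### 4.2 The Trade-off in Tiered Tabular RL

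In an MDP, different sources may help at different states. Fix $\lambda\in(0,1]$, which is used only in the analysis. Define the *transferable states*
$$\mathcal Z=\big\{x:\ d^*_{\rm Hi}(x)>0,\text{ and some }w\text{ has }d_w^*(x)\ge\lambda\text{ and }V_w^*(x)\le V^*_{\rm Hi}(x)+\varepsilon\big\}.$$
Let $\mathcal U$ consist of the pairs with $d^*_{\rm Hi}(x,a)=0$ that are reached with positive probability by some policy acting optimally on $\mathcal Z$. None of the benefitable pairs in the multi-source result of [1] belongs to $\mathcal U$.

Put $\iota_k=S+2\log(SAHk)$. In episode $k$, the target uses level $\iota=\iota_k$ and each source uses $\iota=\iota_k+L\,\mathbb I\{k>T\}$. From its earlier episodes, each task forms visit counts $N$, empirical transitions $\hat P$, and
$$b=H\min\{1,\sqrt{\iota/N}\},\qquad\overline Q=\min\{H,r+\hat P\overline V+b\},\qquad\underline Q=\max\{0,r+\hat P\underline V-b\}.$$
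If $N=0$, then $b=H$ and $\hat P$ is any distribution. Terminal values are zero. The value $\underline V$ maximizes $\underline Q$ over all actions, and $\overline V$ maximizes $\overline Q$ over the *allowed* actions. Let $\mathcal J_k$ be the set of integers in $(k/2,k]$.

> **Algorithm 2: Hand-over for RL.** Input: $T\ge1$ and $\varepsilon$. In episode $k$:
>
> 1. If $k\ge2T$, approve the target action $a$ at $x$ when
> $$\max_{j\in\mathcal J_k}\underline Q_{{\rm Hi},j}(x,a)\ge\min_w\min_{j\in\mathcal J_k}\overline V_{w,j}(x)-\varepsilon-k^{-1/3}.$$
> 2. At target states with an approved action, allow only approved actions. Allow all actions elsewhere, and in all sources.
> 3. Each task plays a deterministic policy that maximizes $\overline Q$ over its allowed actions.

For a task $v$ with smallest positive gap $\Delta_{v,\min}$, write $\bar\Delta_v(x,a)=\max\{\Delta_v(x,a),\Delta_{v,\min}/H\}$. Let $p$ be the minimum of $\lambda$ and all positive values of $d^*_{\rm Hi}(x)$.

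**Theorem 4.3.** Under Assumptions 1–3, Algorithm 2 satisfies
$$\mathrm{Regret}_K(M_w)=O\Big(\sum_{x,a}\frac{H^2}{\bar\Delta_w(x,a)}\big(\iota_K+\mathbb I\{K>T\}\log W\big)\Big),$$
$$\mathrm{Regret}_K(M_{\rm Hi})=O\Big(\sum_{(x,a)\in\mathcal U}\frac{H^2\log K}{\bar\Delta_{\rm Hi}(x,a)}+\sum_{x,a}\frac{H^2}{\bar\Delta_{\rm Hi}(x,a)}\Big(S+\log\frac{SAHT\log W}{p\Delta_{\min}}\Big)+\frac H{\Delta_{\min}^3}\Big).$$

The proof is in Appx. C.

**Choice of $T$.** With $T=1$, the sources pay order $\log(KW)$, as in [1], and the target depends on $W$ only through $\log\log W$. With $T=W^{1/\kappa}$ and $\kappa\ge1$, the sources pay order $\kappa\log K$ uniformly in $W$. The target's dependence is then $\kappa^{-1}\log W+\log\log W$, the same order as in the bandit lower bounds.

We have not optimized the other parameters. In particular, our last term is free of $W$ but has one more power of $1/\Delta_{\min}$ than the explicit burn-in term of [1].

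## 5 Conclusion and Future Work

For Bernoulli bandits, hiding a helpful source among $W$ learners costs $c\log W$, and we have determined how this cost can be divided between the tiers. For MDPs we obtain the same orders in $W$, but not the exact constants. Finding those constants is open, as is the trade-off when several sources are known to be helpful.

## A Proofs for the Lower Bounds

Throughout the appendices, each arm or state-action pair of each task has its own independent i.i.d. sequence of outcomes, which is read in order.

### A.1 The Hard Instances

Let arm 1 be optimal in $M$, and fix $\eta\in(0,1-\mu^*)$. For $i\ge2$, obtain $M^i$ from $M$ by raising the mean of arm $i$ to $\mu^*+\eta$. Put
$$d_i=\mathrm{kl}(\mu_i,\mu^*+\eta),\qquad c_\eta=\sum_{i\ge2}\Delta_i/d_i.$$
Then $c_\eta<c$, and $c_\eta\to c$ as $\eta\downarrow0$.

Under the law $\mathbb P$, the target is $M$, a uniformly chosen source $J$ is $M$, and the other sources are independent and uniform on $\{M^2,\dots,M^A\}$. Define
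$$t_k=\min_{i\ge2}d_iN_{{\rm Hi},i}(k),\qquad s_k=\min_{i\ge2}d_iN_{J,i}(k).$$
Averaged over these instances, the $k$-round regrets of the target and of source $J$ are at least $c_\eta\mathbb Et_k$ and $c_\eta\mathbb Es_k$. Let
$$\rho_k=1+\max_iR^{\rm Hi}_{W,k}(M^i),\qquad\rho_k'=1+\max_iR^{\rm Lo}_{W,k}(M^i).$$

**Lemma A.1.** For all $\gamma,\delta>0$ there is $C=C(M,\eta,\gamma,\delta)$ such that, for every algorithm, $W$ and $k$, with $\mathbb P$-probability at least $1-\delta$,
$$(1+\gamma)s_k\ge\log(k/\rho'_k)-C,\tag{2}$$
$$(1+\gamma)t_k+\big((1+\gamma)s_k-L\big)_+\ge\log(k/\rho_k)-C.\tag{3}$$

*Proof.* Say that an inequality holds *typically* if enlarging $C$ makes its failure probability arbitrarily small, uniformly over the algorithm, $W$ and $k$. The value of $C$ may change between lines.

Let $\Lambda_{v,i}$ be the log-likelihood ratio of mean $\mu_i$ against mean $\mu^*+\eta$, evaluated on the rewards of arm $i$ in task $v$ during the first $k$ rounds. For $v\in\{{\rm Hi},J\}$, this is a random walk $(\Sigma_n)$ with drift $d_i$, evaluated at $n=N_{v,i}(k)$. By the strong law, $\sup_n(\Sigma_n-(1+\gamma)d_in)$ is almost surely finite. Its law does not depend on the algorithm, $W$ or $k$. So, typically,
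$$\Lambda_{v,i}\le(1+\gamma)d_iN_{v,i}(k)+C\qquad(v\in\{{\rm Hi},J\},\ i\ge2).\tag{4}$$

Next, let $\mathbb Q$ be a law under which task $v$ is $M^i$ and has $k$-round regret at most $\rho$. The event $E=\{N_{v,i}(k)\le k/2\}$ has $\mathbb Q(E)\le2\rho/(\eta k)$ by Markov's inequality. Therefore
$$\mathbb P\Big(E\cap\Big\{\log\frac{d\mathbb P}{d\mathbb Q}\le\log\frac k\rho-C\Big\}\Big)\le\frac{2e^{-C}}\eta.\tag{5}$$
Outside $E$, we have $d_iN_{v,i}(k)>d_ik/2\ge\log k-C$ directly.

*Proof of (2).* Obtain $\mathbb Q$ from $\mathbb P$ by changing source $J$ to $M^i$. Dominance still holds. On the $\sigma$-field generated by $J$ and the first $k$ rounds, $\log(d\mathbb P/d\mathbb Q)=\Lambda_{J,i}$. By (4) and (5), typically
$$(1+\gamma)d_iN_{J,i}(k)\ge\log(k/\rho_k')-C.$$
A union bound over $i$ gives (2).

*Proof of (3).* Now let $\mathbb Q$ have target $M^i$, with all $W$ sources independent and uniform on $\{M^2,\dots,M^A\}$. All optimal means are equal, so dominance holds. Work on the $\sigma$-field of the first $k$ rounds, without $J$. The algorithm's action probabilities cancel in the likelihood ratio, which gives
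$$\frac{d\mathbb P}{d\mathbb Q}=e^{\Lambda_{{\rm Hi},i}}\cdot\frac1W\sum_wZ_w,\qquad Z_w=\Big(\frac1{A-1}\sum_{j\ge2}e^{-\Lambda_{w,j}}\Big)^{-1}.$$

For $w\ne w'$, consider the law in which both $w$ and $w'$ are copies of $M$. Its density with respect to $\mathbb P(\cdot\mid J=w')$ is $Z_w$. Hence $\mathbb E[Z_w\mid J=w']=1$, and by Markov's inequality $W^{-1}\sum_{w\ne J}Z_w\le C$ typically.

Also $Z_J\le A\exp(\min_j\Lambda_{J,j})$. With (4), it follows that typically
$$\log\frac{d\mathbb P}{d\mathbb Q}\le(1+\gamma)d_iN_{{\rm Hi},i}(k)+\big((1+\gamma)s_k-L\big)_++C.$$
Apply (5) on $E$ and the direct bound outside $E$. A union bound over $i$ gives (3). ∎

### A.2 The Optimal Schedule

**Lemma A.2.** If $\kappa>0$ and $Y\in[0,1]$ satisfies (1), then $\mathbb EY\ge\beta(\kappa)$.

*Proof.* Put $q=e^{-1/\kappa}$. For every $y\in[0,1]$,
$$1-y\le q+\int_0^{1-q}(1-y)\,\mathbb I\{y<u\}\,\frac q{(1-u)^2}\,du.$$
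This is immediate for $y\ge1-q$, and is an equality for $y<1-q$. Taking expectations and using (1),
$$1-\mathbb EY\le q+\kappa q\int_0^{1-q}\frac{u\,du}{(1-u)^2}=q+\kappa q\Big(\frac1q-1+\log q\Big)=\kappa(1-q).\qquad∎$$

### A.3 Proofs of Theorem 3.1 and Remark 3.2

Suppose the algorithm is consistent. Fix $u>0$ and let $k=\lceil W^u\rceil$. Then $\log\rho_k$ and $\log\rho_k'$ are $o(L)$. For each $\delta>0$, with probability tending to one,
$$s_k/L\ge u-\delta,\qquad t_k/L+(s_k/L-1)_+\ge u-\delta.\tag{6}$$
The first inequality follows from (2) with small $\gamma$. If the second fails, then $t_k\le uL$ and $s_k\le(1+u)L$. The left side of (3) is then at most $(u-\delta+\gamma(1+2u))L$, which contradicts (3) for small $\gamma$ and large $W$.

**Part (a).** Treating $s_k\le L$ and $s_k>L$ separately, (6) gives
$$t_k+s_k\ge(u+\min\{u,1\}-2\delta)L.$$
Take expectations and choose an instance whose total regret is at least the average. Then let $\delta,\eta\downarrow0$.

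**Part (b).** Put $Y_W=\min\{1,t_W/L\}$, so that $\mathrm{Life}_W(M)\ge c_\eta L\,\mathbb EY_W$. Pass to a subsequence that attains $\liminf\mathbb EY_W$ and along which $Y_W$ converges in law to some $Y$.

For $u\in(0,1)$ we have $t_k\le t_W$. Thus (6) implies, with probability tending to one,
$$s_k/L\ge u-\delta+(1-Y_W)\,\mathbb I\{Y_W<u-\delta\}.$$
Define $\kappa'>0$ by $1+\kappa'=(1+\kappa)c/c_\eta$. The bound on the sacrifice gives $\limsup\mathbb Es_k/L\le(1+\kappa')u$.

The function $y\mapsto(1-y)\mathbb I\{y<u-\delta\}$ is bounded and lower semicontinuous on $[0,1]$. By the portmanteau theorem,
$$\mathbb E\big[(1-Y)\mathbb I\{Y<u-\delta\}\big]\le\kappa'u+\delta.$$
Letting $\delta\downarrow0$ shows that $Y$ satisfies (1) with $\kappa'$. By Lemma A.2,
$$\liminf_W\mathrm{Life}_W(M)/L\ge c_\eta\beta(\kappa').$$
Now let $\eta\downarrow0$.

**Remark 3.2.** Take any $u<1/(1+\kappa')$. The high-probability budget gives $s_k\le L$ with probability tending to one. Then (6) gives $t_k\ge(u-\delta)L$. Let $u\uparrow1/(1+\kappa')$ and $\delta,\eta\downarrow0$.

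**Part (c).** Take $\gamma\le1$ and $k=\lfloor L/(2\max_id_i)\rfloor$. Then $(1+\gamma)s_k\le L$ whatever the sources do. The hypothesis gives $\log(k/\rho_k)=(1-o(1))\log L$. By (3),
$$\mathrm{Life}_W(M)\ge c_\eta\,\frac{1-\delta}{1+\gamma}\,(1-o(1))\log L.$$
Let $\gamma,\delta,\eta\downarrow0$. ∎

## B Proofs for Tiered MAB

For a task $v$, evaluate the index on the reward sequence of its optimal arm, and define
$$D_v=\inf\{\ell\ge0:\ I_n(\ell)\ge\mu_v^*\text{ for all }n\ge1\}.$$
At every level $\ell\ge D_v$, the largest index in task $v$ is at least $\mu_v^*$. For an arm $i$, put
$$m_i(\ell,\theta)=\#\{n\ge1:I_n(\ell)\ge\theta\}.$$
Each pull increases the sample size. So $m_i(\ell,\theta)$ bounds the number of pulls of $i$ made with level at most $\ell$ and index at least $\theta$.

**Lemma B.1.**

(i) $\Pr(D_v>\ell)\le e^{-\ell}$ for all $\ell\ge0$.

(ii) Let $\mu_i<\theta<1$ and $0<\zeta<(\theta-\mu_i)/2$. There is a random variable $\Xi$ with $\mathbb E\Xi=O(\zeta^{-2}\log(1/\zeta))$ such that, simultaneously for all $\ell$,
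$$m_i(\ell,\theta)\le\frac\ell{\mathrm{kl}(\mu_i+\zeta,\theta-\zeta)}+\Xi.$$

*Proof.* (i) Suppose $I_n(\ell)<\mu^*$, and put $q=\mu^*-b_n$. Then $\hat\mu_n<q$ and $n\,\mathrm{kl}(\hat\mu_n,q)>\ell$. The function $y\mapsto\mathrm{kl}(y,\mu^*)-\mathrm{kl}(y,q)$ is decreasing. At $y=q$ it is at least $2b_n^2$, by Pinsker's inequality. Hence
$$n\,\mathrm{kl}(\hat\mu_n,\mu^*)>\ell+2\log(2n),\qquad\hat\mu_n<\mu^*.$$
By Chernoff's bound this has probability at most $e^{-\ell}/(4n^2)$. Sum over $n$.

(ii) Let $\Xi$ count the $n$ for which $\hat\mu_n>\mu_i+\zeta$ or $b_n>\zeta$. Hoeffding's inequality gives the stated mean. For any other $n$, the inequality $I_n(\ell)\ge\theta$ implies $n\,\mathrm{kl}(\mu_i+\zeta,\theta-\zeta)\le\ell$. ∎

We will use $\int_1^\infty e^{-f(k)}dk=1$ and $\sum_{k\ge1}e^{-f(k)}\le2$. From now on, means and gaps without a task subscript belong to the target.

**Lemma B.2.**

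(i) If some source is helpful, then $\Pr(\theta_k>\mu^*)\le k^{-2}$.

(ii) For a suboptimal target arm $i$, let $F_i=\#\{k\ge A:\theta_k<\mu_i+\Delta_i/8\}$. Then
$$\mathbb EF_i=O\Big(\frac T{\Delta_i}+\frac A{\Delta_i^2}\Big(L+\log\frac A{\Delta_i}\Big)\Big).$$

*Proof.* (i) The rewards of a helpful source have conditional means at most $\mu^*+\varepsilon$. Apply the Azuma–Hoeffding inequality.

(ii) Put $z=\Delta_i/16$ and take $k>T/z$. Suppose that $D_w\le g(zk)$ for every $w$. Then every index-based source decision made after at least $zk$ rounds selects an arm of index at least $\mu_w^*$.

Fix $w$ and consider its first $k$ rounds. The arms whose last pull occurs before round $zk+1$ account for at most $zk+1$ pulls in total. Take any other arm, and say it is pulled $n+1$ times. If $n\ge1$, Pinsker's inequality at its last pull gives
$$\mu_w^*\le\hat\mu_n+\sqrt{g(k)/(2n)}+b_n\le\hat\mu_n+2\sqrt{g(k)/n}.$$
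Its total reward is therefore at least $n\mu_w^*-2\sqrt{ng(k)}$. This also holds for $n=0$. Summing over arms and using Cauchy–Schwarz,
$$\bar r_w(k)\ge\mu_w^*-z-(A+1)/k-2\sqrt{Ag(k)/k}.$$
Assumptions 2 and 3 give $\mu_w^*-\varepsilon\ge\mu_i+4z$. Hence
$$\theta_k\ge\mu_i+3z-(A+1)/k-3\sqrt{Ag(k)/k}.$$
Since $g\le f+L$, this is at least $\mu_i+2z$ once $k\ge CA\Delta_i^{-2}(L+\log(A/\Delta_i))$, for an absolute constant $C$.

By Lemma B.1(i), the supposition fails with probability at most $We^{-g(zk)}=Te^{-f(zk)}$. The sum of these probabilities over $k>T/z$ is at most $T(1+1/z)$. ∎

**Proof of Theorem 4.1.**

*Sources.* After initialization, a suboptimal arm $i$ is pulled only if $D_w>g(k)$ or its index is at least $\mu_w^*$. Thus
$$\mathbb EN_{w,i}(K)\le3+\mathbb E\,m_i(g(K),\mu_w^*).$$
Apply Lemma B.1(ii) with small $\zeta$. The $\log\log(eK)$ term is absorbed by the factor $1+\gamma$ and the additive constant.

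*Target.* Write $D=D_{\rm Hi}$ and $\bar\ell=\max\{D,\log(AT)\}$, so that $\mathbb E\bar\ell\le1+\log(AT)$. Consider a pull of a suboptimal arm $i$ decided after $k\ge A$ rounds. Let $I$ be its index at level $\ell_k$.

**Case 1: $I\ge\mu^*$.** There are at most $m_i(f(K),\mu^*)$ such pulls. Moreover, $\theta_k\le\mu^*$ implies $\ell_k\le\bar\ell$. So if some source is helpful, Lemma B.2(i) also bounds their expected number by $\mathbb E\,m_i(\bar\ell,\mu^*)+1$.

In the remaining cases $I<\mu^*$, which forces $\ell_k<D$.

**Case 2: $\ell_k=f(k)$.** The expected number of such pulls is at most $\sum_k\Pr(D>f(k))\le2$.

Otherwise $\ell_k=\ell_k'$, so $I\ge\theta_k$ and $D>\log(AT)$.

**Case 3: $\theta_k\ge\mu_i+\Delta_i/8$.** There are at most $m_i(D,\mu_i+\Delta_i/8)$ such pulls. By Lemma B.1 with $\zeta=\Delta_i/32$, their expected number is $O(\Delta_i^{-2}\log(2/\Delta_i))$.

**Case 4: $\theta_k<\mu_i+\Delta_i/8$.** There are at most $F_i\,\mathbb I\{D>\log(AT)\}$ such pulls. The variable $F_i$ depends only on the sources' reward sequences, so it is independent of $D$. Since $T\ge L\ge1$, the expected number is at most
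$$\mathbb EF_i/(AT)=O\big(\Delta_i^{-2}\log(A/\Delta_i)\big).$$

The bounds in Cases 2–4 do not depend on $K$, $T$, $W$ or the sources. In Case 1, apply Lemma B.1(ii) with $\theta=\mu^*$. A sufficiently small $\zeta$ gives the bound with leading constant $(1+\gamma)c(M_{\rm Hi})$. Taking $\zeta=\Delta_i/4$ and using Pinsker's inequality gives the last bound of the theorem. ∎

## C Proof for Tiered RL

We prove Theorem 4.3. Write $\Delta=\Delta_{\min}$ and $k_0=(4/\Delta)^3$. Note that $\Delta\le1$, since gaps at the last step are at most one.

**Step 1: Approved actions are optimal.** Let $\mathcal G_{v,k}$ be the event that, in task $v$ at episode $k$, every pair satisfies $H\|\hat P-P\|_{\rm TV}\le b$. Apply Hoeffding's inequality with a union bound over pairs, sample sizes and sets of next states. The failure probability is at most $SAHk\,2^Se^{-2\iota}\le k^{-3}$. For a source with $k>T$, it is at most $k^{-3}/W$.

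On $\mathcal G_{v,k}$ we have $|(\hat P-P)V|\le b$ for every $V$ with values in $[0,H]$. Hence
$$r+P\underline V-2b\le\underline Q\le r+P\underline V,\qquad\min\{H,r+P\overline V\}\le\overline Q\le r+P\overline V+2b.$$
In particular, $\underline Q\le Q^*$ by backward induction.

Call episode $k$ *sound* for $v$ if $\mathcal G_{v,k}$ holds and the optimal action is allowed at every state. Let $B_k(x)$ be the expected sum of bonuses from $x$ onward under $\pi_k$. In a sound episode, backward induction gives
$$V^{\pi_k}-2B_k\le\underline V_k\le V^*\le\overline V_k\le V^{\pi_k}+2B_k.\tag{7}$$

Source episodes, and target episodes with $k<2T$, are sound on $\mathcal G_{v,k}$. Now let $k\ge2T$ and $k>k_0$. Suppose $\mathcal G_{v,j}$ holds for all tasks $v$ and all $j\in\mathcal J_k$, which has probability $1-O(k^{-2})$. Then any approved action satisfies
$$Q^*_{\rm Hi}(x,a)\ge\min_wV_w^*(x)-\varepsilon-k^{-1/3}>V^*_{\rm Hi}(x)-\Delta,$$
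so it is optimal. Thus every target episode $k>k_0$ is sound with probability $1-O(k^{-2})$.

**Step 2: Clipping.** Fix a task, and put $\check b=b\,\mathbb I\{b>\bar\Delta/8\}$. In a sound episode, let $\tau$ be the first step with a suboptimal action, or $H+1$ if there is none. Let $G=\sum_h\Delta(x_h,a_h)$, so that the regret of the episode is $\mathbb E_{\pi_k}G$. Every trajectory satisfies $\sum_{h\ge\tau}\bar\Delta(x_h,a_h)\le2G$. Applying (7) at $x_\tau$,
$$\mathbb E_{\pi_k}G\le2\,\mathbb E_{\pi_k}\sum_{h\ge\tau}b(x_h,a_h)\le2\,\mathbb E_{\pi_k}\sum_h\check b(x_h,a_h)+\tfrac12\mathbb E_{\pi_k}G.$$
Therefore
$$(V^*-V^{\pi_k})(x_1)\le4\sum_{x,a}d^{\pi_k}(x,a)\,\check b_k(x,a).\tag{8}$$

A pair is visited at most once per episode. Over any set of episodes with levels at most $\iota$, the sum of its clipped bonuses at its visits is at most
$$H+\sum_{1\le n<64H^2\iota/\bar\Delta(x,a)^2}H\sqrt{\iota/n}\le\frac{17H^2\iota}{\bar\Delta(x,a)}.\tag{9}$$
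Since $d^{\pi_k}(x,a)$ is the conditional probability of a visit, (9) also bounds the expected sum of the corresponding terms in (8). Unsound source episodes cost $O(H)$ in total. This proves the source bound.

**Step 3: Late episodes incur regret only on $\mathcal U$.** Let $k\ge4T+2k_0$. For each $x\in\mathcal Z$, fix one source witnessing its membership. There are at most $SH$ such witnesses. With probability $1-O(k^{-2})$, all events $\mathcal G_{v,j}$ with $k/4<j\le k$ hold. Then every episode in $\mathcal J_k$ is sound for every task, and every action approved in episode $k$ is optimal.

In any task, Cauchy–Schwarz bounds the sum of realized bonuses over $k$ episodes by $3H^2\sqrt{SA(\iota_k+L)k}$. Each episode contributes at most $H^2$. By Azuma–Hoeffding, with probability $1-O(SHk^{-2})$, the target and all witnesses satisfy
$$\frac1{|\mathcal J_k|}\sum_{j\in\mathcal J_k}B_j(x_1)\le\xi_k:=8H^2\sqrt{SA(\iota_k+L)/k}.\tag{10}$$

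For a large absolute constant $C$, put $k_1=4T+(CSAHL/(p\Delta))^C$. Every $k\ge k_1$ then satisfies $k\ge4T+2k_0+SH$ and
$$\xi_k\le\frac{p\Delta}4,\qquad\frac{16\xi_k}p\le k^{-1/3},\qquad\frac{pk}4-\sqrt{k\log k}-1\ge\frac{64H^4\iota_k}{\Delta^2}.\tag{11}$$

Couple $\pi_j$ with $\pi^*$ until their first different action. In a sound episode, this shows that for all states and pairs,
$$|d^{\pi_j}-d^*|\le\Pr\nolimits_{\pi_j}(\tau\le H)\le2B_j(x_1)/\Delta.\tag{12}$$

For the target and for each witness, choose an episode $j\in\mathcal J_k$ with $B_j(x_1)\le\xi_k$. If $d^*(x)\ge p$ in that task, then (11) and (12) give $d^{\pi_j}(x)\ge p/2$. Hence $B_j(x)\le2\xi_k/p$, and (7) gives
$$\overline V_j(x)-\underline V_j(x)\le8\xi_k/p.$$
At each $x\in\mathcal Z$, the target thus has a lower bound of at least $V^*_{\rm Hi}(x)-8\xi_k/p$. The witness has an upper bound of at most $V^*_{\rm Hi}(x)+\varepsilon+8\xi_k/p$. By (11), some action is approved at $x$. So $\pi_k$ acts optimally on $\mathcal Z$.

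Next, consider a target pair with $d^*_{\rm Hi}(x,a)>0$. By (10)–(12), $\sum_{j\in\mathcal J_k}d^{\pi_j}(x,a)\ge pk/4$. There are at most $SH$ such pairs. By Azuma–Hoeffding, outside a further event of probability $O(SHk^{-2})$, each has been visited at least $pk/4-\sqrt{k\log k}-1$ times before episode $k$. By (11), its bonus is at most $\Delta/(8H)$, so its clipped bonus is zero.

Hence, for $k\ge k_1$, with probability $1-O(SHk^{-2})$, inequality (8) holds with the sum restricted to $\mathcal U$.

**Step 4: Summation.** The episodes $k\le k_0$ cost at most $Hk_0=O(H/\Delta^3)$. All later failure events cost $O(H)$ in total, because $k_1\ge SH$. For $k_0<k<k_1$, apply (8) and (9) to all pairs with $\iota=\iota_{\lceil k_1\rceil}$. For $k_1\le k\le K$, apply them to the pairs in $\mathcal U$ with $\iota=\iota_K$. Since
$$\iota_{\lceil k_1\rceil}=O\Big(S+\log\frac{SAHT\log W}{p\Delta}\Big),$$
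these contributions add up to the stated target bound. ∎
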